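\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ric}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{On the exact order of differentially passive realizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential passivity is usually verified with a storage function that is
quadratic on each tangent space. The paper shows that the strict form of this
test becomes necessary once the state space is enlarged, and determines exactly
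how many states are needed. The setting is that of smooth systems of order $n$,
with bounded inputs, that are contracting on a compact invariant set. Such a
system is input strictly incrementally passive if and only if it has an extension
of order $n(n+3)/2-1$ that satisfies a strict differential
Kalman--Yakubovich--Popov inequality, with a quadratic storage positive definite
in the original directions. For every $n\ge2$ and every number of ports, an open
set of these systems has no realization of lower order with a nonnegative
quadratic storage for the supply $\delta y^T\delta u$. For input-affine systems
with $m<n$ independent inputs and no feedthrough, on a convex invariant set and
with strictness measured in the state, the exact order is $n+(n-m)(n-m+1)/2-1$.
The existence results also cover state-dependent supply rates.
\end{abstract}

\section{Introduction}

Dissipativity, Willems (1972a,b), relates what can be measured at the ports of a
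system to an inequality on its state. For linear systems nothing is lost in this
passage. By the Kalman--Yakubovich--Popov (KYP) lemma, every minimal realization
of a passive operator has a quadratic storage function, and a matrix inequality
decides passivity.

Regulation, observer design, and synchronization of nonlinear systems rely on
incremental passivity, a property of pairs of trajectories. Forni and Sepulchre
(2013) and van der Schaft (2013) proposed to study it on the tangent bundle,
through the displacements between neighboring trajectories. One motivation in
Forni and Sepulchre (2013) is that displacements obey linear equations, so that
differential passivity should admit a characterization like the linear one. Their
definition allows Finsler storage functions, but their examples use quadratic
ones, $\delta x^TM(x)\delta x$. The same holds for the geometric conditions of
Forni et al.\ (2013) and the convex conditions of Verhoek et al.\ (2023). These
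conditions are sufficient for the input-output property; see Sepulchre et al.\
(2022) for a discussion of incremental dissipativity. The present paper addresses
the converse. Does an incrementally passive system have a finite-dimensional
realization with a quadratic differential storage, and how large must it be?

Part of the answer is known. Incremental bounds are equivalent to bounds on all
linearizations, Fromion and Scorletti (2003), and a passive time-varying linear
system has, under regularity assumptions, a time-varying quadratic storage,
Anderson and Moylan (1974). This storage depends on the whole trajectory, as does
the converse metric of Lohmiller and Slotine (1998). For switched linear systems,
quadratic functions of the state do not suffice, Dayawansa and Martin (1999),
while convex homogeneous storage functions characterize the gain, Hirata and
Hespanha (2009), Philippe et al.\ (2016). The closest results are those of Lee and
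Dullerud (2006), which recover quadratic functions in discrete time by remembering
finitely many past modes; see also Della Rossa and Jungers (2024). There the
length of the memory depends on the system and on its margin. Auxiliary dynamics
also appear in the dynamic Lyapunov functions of Sassano and Astolfi (2013).

We show that the memory needed is bounded in terms of the order alone, and we find
the exact bound. Consider smooth systems of order $n$ with bounded inputs that are
contracting on a compact invariant set and input strictly incrementally passive.
Each of them has a realization of order
\[
 \frac{n(n+3)}{2}-1
\]
with a nonnegative quadratic differential storage, however small its margin of
passivity. For $n\ge2$, an open set of them has none of lower order, even with a
single port. Thus a planar system may need four states, and a system of order
three may need eight. The lower bound is a property of the input-output operator.
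It holds for realizations on arbitrary manifolds and for storage functions with no
regularity.

Section \ref{sec:setting} fixes the setting. The differential KYP lemma, with and
without feedthrough, is given in Section \ref{sec:kyp}. Section \ref{sec:order}
states the matching lower bounds, which rest on the example of Section
\ref{sec:example}. The appendix contains the proofs.

\medskip
{\small\noindent\textbf{Notation.}
$|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|$ is the
$L_2$ norm in time. Inequalities between symmetric matrices are inequalities
between quadratic forms. Smooth means $C^\infty$. The vectors $e_k$ form the
standard basis, $\one$ is their sum, and $s^+:=\max(s,0)$. A dot over a function
denotes its derivative along the dynamics. In estimates, $c$ and $C$ are positive
constants whose values may change from line to line.\par}

\section{Displacements, extensions, and realizations}
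\label{sec:setting}

Consider a system $\Sigma$ of order $n$ with $m$ ports,
\begin{equation}\label{eq:sys}
 \dot x=f(x,u),\qquad y=h(x,u),\qquad x\in\R^n,\quad u,y\in\R^m,
\end{equation}
with $f$ and $h$ smooth. Inputs are piecewise continuous and take values in a
compact convex set $U$ with nonempty interior. Initial states lie in a nonempty
compact set $X$ that is forward invariant for every input. The \emph{displacement
dynamics} are
\begin{equation}\label{eq:dsys}
 \dot{\delta x}=A\,\delta x+B\,\delta u,\qquad
 \delta y=\partial_xh\,\delta x+\partial_uh\,\delta u,
\end{equation}
where $A=\partial_xf$, $B=\partial_uf$, and $\delta u$ is any piecewise continuous
signal. We call $\Sigma$ \emph{contracting} if $\delta u=0$ implies
$|\delta x(t)|\le Ce^{-ct}|\delta x(0)|$, uniformly over inputs and initial states.

A \emph{differential supply rate} $Q(x,u,\delta x,\delta u)$ is here a quadratic
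form in $(\delta x,\delta u)$, with smooth coefficients, such that $Q\le0$ when
$\delta u=0$. This includes the state-dependent passivity supply
$\delta y^TW(x)\delta u$ of Forni and Sepulchre (2013), its output strict version,
and the gain supply $\gamma^2|\delta u|^2-|\delta y|^2$.

\begin{definition}
An \emph{extension} of $\Sigma$ of order $N$ consists of \eqref{eq:sys}, an
equation $\dot z=\hat f(x,z,u)$ with $z\in\R^{N-n}$, and a compact forward
invariant set $\hat X\subset\R^N$ whose projection on the first $n$ coordinates is
$X$. The map $\hat f$ is smooth near $\hat X\times U$.
\end{definition}

The added states act neither on $x$ nor on $y$. For the lower bounds we allow a
much larger class of models.

\begin{definition}\label{def:real}
A \emph{realization} of $(\Sigma,x_0)$ of order $N$ is a $C^1$ system
$\dot z=\tilde f(z,u)$, $y=\tilde h(z,u)$ on a smooth $N$-dimensional manifold,
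with an initial state $z_0$. For each input, its solution must exist for all
$t\ge0$ and give the same output as $\Sigma$ from $x_0$. A \emph{quadratic storage}
for the realization is a family of positive semidefinite quadratic forms $M(z)$ on
the tangent spaces at the reachable states such that
\begin{equation}\label{eq:storage}
 \Big[\delta z^TM(z)\delta z\Big]_{t_0}^{t_1}\le\int_{t_0}^{t_1}\delta y^T\delta u\,dt,
 \qquad 0\le t_0\le t_1,
\end{equation}
for all displacements along trajectories from $z_0$.
\end{definition}

\section{A differential KYP lemma}
\label{sec:kyp}

\begin{theorem}\label{thm:kyp}
For $\Sigma$ and $Q$ as in Section \ref{sec:setting}, the following statements are
equivalent. In each of them $\eps$ is some positive constant.
\begin{itemize}
\item[(i)] $\Sigma$ is contracting and, along every trajectory,
\begin{equation}\label{eq:io}
 \delta x(0)=0\quad\Longrightarrow\quad
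 \int_0^TQ\,dt\ge\eps\int_0^T|\delta u|^2dt\quad\text{for all }T\ge0 .
\end{equation}
\item[(ii)] There is a $C^1$ function $S(x,\delta x)$, defined for $x$ near $X$ and
smooth for $\delta x\ne0$, such that $S(x,\cdot)^{1/2}$ is a norm and
$\dot S\le Q-\eps(|\delta x|^2+|\delta u|^2)$ on $X\times U$.
\item[(iii)] There are an extension of order $n(n+3)/2-1$ and a smooth $n\times n$
matrix $P(x,z)>0$ such that, on $\hat X\times U$,
\[
 \tfrac{d}{dt}\,\delta x^TP\,\delta x\le Q-\eps(|\delta x|^2+|\delta u|^2).
\]
\item[(iv)] There are an extension of order $n(n+2)$, with state $\hat x=(x,z)$,
and a smooth matrix $M(\hat x)>0$ such that, on $\hat X\times U$,
\[
 \tfrac{d}{dt}\,\delta\hat x^TM\,\delta\hat x\le Q-\eps(|\delta\hat x|^2+|\delta u|^2).
\]
\end{itemize}
\end{theorem}

Statement (ii) provides a Finsler storage on the given state space. The storage in
(iii) is quadratic. It is horizontal in the sense of Definition 1 of Forni and
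Sepulchre (2013), the directions $\delta z$ being vertical. The storage in (iv) is
Riemannian, so that extension is itself contracting. For
$Q=\delta y^TW(x)\delta u$, (iii) is the pointwise inequality
\begin{equation}\label{eq:lmi}
 \begin{bmatrix}
 \dot P+A^TP+PA & PB-\frac12\partial_xh^TW\\[1mm]
 B^TP-\frac12W^T\partial_xh & -\frac12(\partial_uh^TW+W^T\partial_uh)
 \end{bmatrix}<0 .
\end{equation}

The added states in (iii) run a Riccati equation along the trajectory. They record
the shape of an ellipsoid of displacements. Its size need not be recorded, because
it can be recovered from the Finsler storage. This accounts for the $n(n+1)/2-1$
added states.

For constant supply rates, \eqref{eq:io} is a property of pairs of trajectories.
Let $\Delta u$ and $\Delta y$ be the differences between two trajectories with the
same initial state in $X$. We call $\Sigma$ \emph{input strictly incrementally
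passive} if $\int_0^T\Delta y^T\Delta u\ge\eps\int_0^T|\Delta u|^2$ for some
$\eps>0$, all such pairs, and all $T$. Its \emph{incremental gain} is the supremum
of $\|\Delta y\|/\|\Delta u\|$ over the same pairs and intervals.

\begin{corollary}\label{cor:io}
Let $\Sigma$ be contracting. It is input strictly incrementally passive if and only
if \eqref{eq:lmi}, with $W=I$, has a smooth solution $P>0$ on an extension of order
$n(n+3)/2-1$. Its incremental gain is less than $\gamma>0$ if and only if (iii)
holds for $Q=\gamma^2|\delta u|^2-|\delta y|^2$.
\end{corollary}

As in the linear case, \eqref{eq:lmi} requires feedthrough. The next theorem treats
the systems
\begin{equation}\label{eq:affine}
 \dot x=f_0(x)+g(x)u,\qquad y=h(x).
\end{equation}

\begin{theorem}\label{thm:affine}
Let $\Sigma$ have the form \eqref{eq:affine}, with $X$ convex, $g$ of rank $m$ on
$X$, and $r:=n-m\ge1$. Let $Q=\delta y^TW(x)\delta u$ with $W$ smooth. The
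following statements are equivalent.
\begin{itemize}
\item[(i)] $\Sigma$ is contracting and, for some $\eps>0$, $\delta x(0)=0$ implies
$\int_0^TQ\ge\eps\int_0^T|\delta x|^2$ along every trajectory and for all $T$.
\item[(ii)] There are an extension of order $n+r(r+1)/2-1$ and a smooth $P(x,z)>0$
such that
\[
 \dot P+A^TP+PA<0,\qquad 2Pg=\partial_xh^TW\qquad\text{on }\hat X\times U.
\]
\end{itemize}
\end{theorem}

No state is added when $n=1$ in Theorem \ref{thm:kyp}(iii), or when $r=1$ in
Theorem \ref{thm:affine}. We now show that in all other cases every added state
may be needed.

\section{The order of differential passivity}
\label{sec:order}

\begin{theorem}\label{thm:lower}
Let $m\ge1$ and $Q=\delta y^T\delta u$.
\begin{itemize}
\item[(A)] Let $n\ge2$ and $U=[-1,1]^m$. There are a ball $X\subset\R^n$ centered
at $0$ and a nonempty set of systems \eqref{eq:sys}, open in the $C^1(X\times U)$
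topology, with the following properties. Each system $\Sigma$ in the set satisfies
Theorem \ref{thm:kyp}(i), and every realization of $(\Sigma,0)$ with a quadratic
storage has order at least $n(n+3)/2-1$.
\item[(B)] Let $r=n-m\ge2$. There are sets $X\ni0$ and $U$, and a system $\Sigma$
that satisfies the hypotheses and statement (i) of Theorem \ref{thm:affine}, such
that every realization of $(\Sigma,0)$ with a quadratic storage has order at least
$n+r(r+1)/2-1$.
\end{itemize}
\end{theorem}

The extensions of Section \ref{sec:kyp} are realizations with a quadratic storage.
The orders in Theorems \ref{thm:kyp}(iii) and \ref{thm:affine}(ii) are therefore
exact. Being open, the set in (A) contains polynomial systems.

\begin{remark}
The added states in Theorems \ref{thm:kyp}(iii) and \ref{thm:affine}(ii) are
bounded, but we do not claim that they contract. If the storage must be positive
definite in all directions, Theorems \ref{thm:kyp} and \ref{thm:lower}(A) place the
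worst-case order between $n(n+3)/2-1$ and $n(n+2)$. We do not determine it exactly.
\end{remark}

The obstruction is geometric. After a given input, the displacements that can be
reached with unit supply fill an ellipsoid. The displacements from which no future
input extracts more than unit supply form a convex body. The unit ball of a
quadratic storage must lie between the two. A realization must therefore
distinguish two pasts whenever no ellipsoid inside the body contains both of their
ellipsoids. We construct a sphere of ellipsoids on which this happens at every
antipodal pair.

Let $r\ge2$ and $d:=r(r+1)/2$. Choose unit vectors $\xi_1,\dots,\xi_d\in\R^r$ such
that any $r$ of them are independent and the matrices $\xi_j\xi_j^T$ form a basis
of the symmetric matrices. Both conditions hold generically. Let $D_1,\dots,D_d$
be the dual basis, so that $\xi_j^TD_i\xi_j$ is $1$ for $i=j$ and $0$ otherwise.
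Fix $\theta>0$ so small that $I-\theta D_i\ge I/2$ for all $i$, and set
\[
 B_0:=I,\qquad B_i:=(I-\theta D_i)^{1/2},\quad i=1,\dots,d .
\]
Then $|B_i\xi_j|\le1$ for all $i,j$. For $q$ in the unit ball of
$\mathbb{H}:=\{q\in\R^d:\sum_jq_j=0\}$, define
\begin{equation}\label{eq:G}
 \alpha_i(q):=\frac{q_i^+}{d}\ \ (i\ge1),\qquad
 \alpha_0:=1-\sum_{i\ge1}\alpha_i,\qquad
 G(q):=\sum_{i=0}^d\alpha_i(q)B_i^2 .
\end{equation}

\begin{lemma}\label{lem:antipodal}
There is $\eps_*\in(0,1)$ such that, for $q\in\mathbb{H}$ with
$\frac12\le|q|\le1$, no symmetric $P$ satisfies
\begin{equation}\label{eq:sandwich}
 \xi_j\xi_j^T-\eps_*I\le P\le(1+\eps_*)\,G(\pm q)^{-1}
 \qquad\text{for all $j$ and both signs.}
\end{equation}
\end{lemma}

The next lemma turns this into a bound on the order. Its inputs take values in a
compact subset of the interior of $U$, and \emph{supply} means
$\int\delta y^T\delta u$.

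\begin{lemma}\label{lem:obstruction}
Let $\Sigma$ have order $n$ and let $J$ be an $n\times r$ matrix. Let $u_{p,q}$ be
inputs on $[0,\tau]$ that depend continuously, in $L_1$, on $(p,q)$ in the unit
ball of $\R^n\times\mathbb{H}$. Let $x_{p,q}$ be the state that $u_{p,q}$ reaches
from $x_0$. Suppose that the following hold for all $(p,q)$.
\begin{itemize}
\item[(a)] If $x_{p,q}$ and $x_{-p,-q}$ give the same output for every input, then
they are equal and $|p|\le\frac12$.
\item[(b)] For each $v\in\R^r$, some $\delta u$ along $u_{p,q}$ steers $\delta x$
from $0$ to $Jv$ with supply at most $(1+\eps_*)v^TG(q)^{-1}v$.
\item[(c)] For each $v\in\R^r$ and each $j$, some pair $(u,\delta u)$ applied from
$(x_{p,q},Jv)$ for a finite time has supply at most $-(\xi_j^Tv)^2+\eps_*|v|^2$.
\end{itemize}
Then every realization of $(\Sigma,x_0)$ with a quadratic storage has order at
least $n+d-1$.
\end{lemma}

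Bounding the dimension of a continuous encoding by the Borsuk--Ulam theorem is
classical, DeVore et al.\ (1989). The use of the disjoint supports of $q^+$ and
$(-q)^+$ is modeled on proofs of the topological Radon and van Kampen--Flores
theorems, Matou\v{s}ek (2003).

\section{An example of maximal order}
\label{sec:example}

We construct a one-port of order $r$ that satisfies Lemma \ref{lem:obstruction}.
Some values of the input write into the displacement through one column of a matrix
$B_i$, and others read it along a vector $\xi_j$. Writing repeatedly through one
column would destroy passivity. We therefore use $r-1$ state coordinates as
counters that limit the use of each column. The remaining coordinate selects $B_i$.

Let $\sigma(x):=\one^Tx/r$ and $\ell_k(x):=x_k-\sigma(x)$. Choose a smooth curve
$\bB(\cdot)$ in the convex hull of the $B_i$, constant near $\pm\infty$, with
$\bB(i)=B_i$ for $i=0,\dots,d$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on
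$[-1,1]$ and to $0$ outside $[-2,2]$. Given $\Lambda,\mu>0$, set
\[
 a_{k\pm}:=e_k-\frac{\one}{r}\pm\Lambda\one,\qquad
 b_k(x):=\sqrt r\,\chi\Big(\frac{\ell_k(x)}{\mu}\Big)\,\bB(\sigma(x))e_k,
 \qquad k=1,\dots,r .
\]
The convex hull of the $a_{k\pm}$ is
$\mathcal A=\{a:\ |\sigma(a)|\le\Lambda,\ \ell_k(a)\ge-1/r\text{ for all }k\}$.

Take disjoint closed intervals in $(-1,1)$ with centers $u_{k\pm}$ and
$\bar u_1,\dots,\bar u_d$. Choose smooth compactly supported functions as follows.
\begin{itemize}
\item $a:\R\to\mathcal A$ equals $a_{k\pm}$ on the interval of $u_{k\pm}$, and $0$
on the intervals of the $\bar u_j$.
\item $\xi(u)=\sum_j\chi_j(u)\xi_j$, where $\chi_j:\R\to[0,1]$ is supported in the
interval of $\bar u_j$ and equals $1$ near $\bar u_j$.
\item $\psi:\R\to\R$ satisfies $|\psi'|\le1$, and $\psi(s)=s$ near $0$.
\end{itemize}
With $\gamma:=\eps_*/8$ and $\kappa>0$, the one-port is
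\begin{equation}\label{eq:example}
 \begin{aligned}
 \dot x&=-\frac x2+a(u)+\kappa\sum_{k,\pm}\psi\Big(\frac{u-u_{k\pm}}{\kappa^2}\Big)b_k(x),\\
 y&=(1+2\gamma)u+2\kappa\,\xi(u)^Tx .
 \end{aligned}
\end{equation}
Its passivity is certified by a storage whose unit balls are polytopes. With
$v:=\kappa\,\delta x$ and $\Theta(s):=\int_0^s\chi^2$, let
\begin{equation}\label{eq:exS}
 S:=\max_j\frac{(\xi_j^Tv)^2}{\omega_j(x)},\qquad
 \omega_j(x):=1+\gamma+\mu r\sum_k\Theta\Big(\frac{\ell_k(x)}{\mu}\Big)
 \big(\xi_j^T\bB(\sigma(x))e_k\big)^2 .
\end{equation}

\begin{proposition}\label{prop:example}
There are $\Lambda,\mu,\kappa>0$ and a ball $X$ centered at $0$ with the following
properties. For all $u\in\R$, the vector field of \eqref{eq:example} points
strictly into $X$ on its boundary. On $X$ one has $c|v|^2\le S\le C|v|^2$ and, for
all real-valued inputs and almost all times,
\begin{equation}\label{eq:exdiss}
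 \dot S\le\delta y\,\delta u-c\,(|v|^2+\delta u^2).
\end{equation}
Conditions (a)--(c) hold with $U=[-1,1]$, $x_0=0$, $J=I/\kappa$, and with
$\eps_*/2$ in place of $\eps_*$.
\end{proposition}

\section{Conclusions}

For contracting systems on compact invariant sets, strict dissipativity of the
displacement dynamics is equivalent to a pointwise matrix inequality of KYP type.
The difference from the linear theory lies in the state space on which the
inequality holds. A Finsler storage exists on the given one, whereas a quadratic
storage needs exactly $n(n+1)/2-1$ more states in the worst case. The exact order
for positive definite storage functions, and the case of non-strict inequalities,
remain open.

\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:kyp}]
Write $v=\delta x$, $w=\delta u$, and $Q_s:=Q-s(|v|^2+|w|^2)$.

\medskip\noindent\emph{(i) implies (ii).}
We first extend (i) to a neighborhood of $X$. Suppose that the coefficients of
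$A,B,Q$ along a trajectory are perturbed by at most a small $\varrho$, uniformly in
time. By variation of constants, uniform exponential stability persists, and $v$
changes by at most $C\varrho(|v(0)|+\|w\|)$ in $L_2$. Hence
\begin{equation}\label{eq:pert}
 \int_0^TQ_s\,dt\quad\text{changes by at most}\quad C\varrho\,(|v(0)|^2+\|w\|^2),
\end{equation}
uniformly in $T$ and $s\in[0,1]$. The difference $e$ between a trajectory in $X$
and a nearby one with the same input satisfies $\dot e=(A+O(|e|))e$. Thus
$|e(t)|\le C|e(0)|$ when $|e(0)|$ is small. It follows that (i) holds, with new
constants, for initial states in a bounded open neighborhood $\mathcal O$ of $X$.
Integrating displacements along a segment shows that trajectories starting at
$x,x'$ in a ball of $\mathcal O$ stay within $C|x-x'|$ of each other.

Split $v$ into its free and forced responses. By \eqref{eq:io}, exponential
stability, and Young's inequality, there is $\eps_1>0$ with
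\begin{equation}\label{eq:coercive}
 \int_0^TQ_{\eps_1}dt\ge c\int_0^T|w|^2dt-C|v(0)|^2 .
\end{equation}
Following Willems (1972a), define for $x\in\mathcal O$ the available storage
\[
 S_0(x,v):=\sup_{u,w,T}\ -\int_0^TQ_{\eps_1}dt ,
\]
where the trajectories start at $(x,v)$. For fixed $u$ and $T$, the supremum over
$w$ is a quadratic form in $v$. It is nonnegative, as $w=0$ shows. So
$S_0(x,\cdot)^{1/2}$ is a seminorm. The choice $w=0$, $T=1$ and
\eqref{eq:coercive} give $c|v|^2\le S_0\le C|v|^2$.

By \eqref{eq:coercive}, the supremum can be restricted to $\|w\|\le C|v|$. By
\eqref{eq:pert}, $S_0$ is then locally Lipschitz, with
$|\partial_xS_0|\le C|v|^2$ and $|\partial_vS_0|\le C|v|$ almost everywhere.
Concatenating inputs gives the dissipation inequality for $S_0$ with supply
$Q_{\eps_1}$. At each point of differentiability we therefore have
\begin{equation}\label{eq:ae}
 \partial_xS_0\,f+\partial_vS_0\,(Av+Bw)\le Q_{\eps_1}
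 \qquad\text{for all }u\in U,\ w\in\R^m .
\end{equation}

Let $\zeta_s(a,D)$ be a smooth probability density on $\R^n\times\R^{n\times n}$
supported in $|a|+|D|\le s$, and set
\[
 S(x,v):=s|v|^2+\int S_0\big(x+a,(I+D)v\big)\,\zeta_s(a,D)\,da\,dD .
\]
By Minkowski's inequality, $S(x,\cdot)^{1/2}$ is a norm. Near $v_0\ne0$ one can
write $v$ as a smooth invertible matrix function of $v$ applied to $v_0$. A change
of variables then moves the dependence on $(x,v)$ into $\zeta_s$. So $S$ is smooth
for $v\neq0$, and it is $C^1$ by homogeneity. For $v\ne0$, the point
$(x+a,(I+D)v)$ is a point of differentiability of $S_0$ for almost all $(a,D)$.
Differentiating under the integral and using \eqref{eq:ae} with the gradient bounds
gives $\dot S\le Q_{\eps_1}+Cs(|v|^2+|w|^2)$ on $X\times U$. This extends to $v=0$
by continuity, and (ii) follows for small $s$.

\medskip\noindent\emph{A Riccati inequality.}
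Assume (ii), written as $\dot S\le Q_{2\eps}$. Taking $v=0$ shows that the
$w$-block $R$ of $Q_\eps$ satisfies $R\ge\eps I$. Complete the square:
\[
 Q_\eps=(w+Kv)^TR(w+Kv)-v^THv .
\]
The matrices $K,R,H$ are smooth near $X\times U$, and $H\ge0$ because $Q\le0$ at
$w=0$. Let $\bar A:=A-BK$. For any vector $\pi$,
\begin{equation}\label{eq:max}
 \max_w\big[2\pi^T(Av+Bw)-Q_\eps\big]=2\pi^T\bar Av+\pi^TBR^{-1}B^T\pi+v^THv .
\end{equation}
Set $E:=BR^{-1}B^T+\eps_2I$. For $\pi=\frac12\partial_vS^T$ we have
$|\pi|\le C|v|$. So, for small $\eps_2>0$,
\begin{equation}\label{eq:HJ}
 \partial_xS\,f+2\pi^T\bar Av+\pi^TE\pi+v^THv\le-\tfrac\eps2|v|^2 .
\end{equation}
Define $\Ric:=\bar A^TP+P\bar A+PEP+H$. With $\pi=Pv$, \eqref{eq:max} gives
\begin{equation}\label{eq:sub}
 \dot P\le-\Ric\quad\Longrightarrow\quad\tfrac{d}{dt}\,v^TPv\le Q_\eps .
\end{equation}
Fix $L$ such that $S\le\frac L2|v|^2$ and $\eps_2L>2|\bar A|$ on $X\times U$. Then
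$v^T\Ric v>0$ for each eigenvector $v$ of $P$ with eigenvalue at least $L$. Hence
$\dot P\le-\Ric$ preserves the bound $P\le LI$.

\medskip\noindent\emph{(ii) implies (iii).}
Let $\nu$ be the uniform probability measure on the unit sphere of $\R^n$. For
$P>0$ and integers $k\ge n$, set
\[
 \rho(x,P,v):=\frac{S(x,v)}{v^TPv},\qquad
 \varphi_k(x,P):=\Big(\int\rho^k\,d\nu\Big)^{1/k}.
\]
The function $\varphi_k$ is smooth, homogeneous of degree $-1$ in $P$, and at least
$\varphi_n$. The integral $\int(v^TPv)^{-n}d\nu$ diverges for singular $P\ge0$. By
Fatou's lemma, the set $\{x\in X,\ 0<P\le LI,\ \varphi_n\le1\}$ is therefore
compact. It contains all the compact sets
\[
 \hat X_k:=\{(x,P):\ x\in X,\ 0<P\le LI,\ \varphi_k=1\}.
\]
Let $\lambda_k:=-\partial_x\varphi_k\,f+\partial_P\varphi_k[\Ric]$. On
$\hat X_k\times U$,
\begin{equation}\label{eq:lambda}
 \lambda_k=-\int\Big(\frac{\partial_xS\,f}{S}+\frac{v^T\Ric v}{v^TPv}\Big)\rho^k\,d\nu ,
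\end{equation}
and $\rho^kd\nu$ is a probability measure.

We claim that $\lambda_k>0$ on $\hat X_k\times U$ for large $k$. Otherwise there
are points $(x_k,P_k,u_k)$ of these sets with $\lambda_k\le0$, along a sequence
$k\to\infty$. Pass to a subsequence along which the points converge to $(x,P,u)$
and the probability measures converge weakly. The limit satisfies
$\rho(x,P,\cdot)\le1$, since otherwise the total masses would diverge. The limit
measure is carried by the set where $\rho(x,P,v)=1$. At such a $v$, the nonnegative
function $v^TPv-S(x,v)$ vanishes, so $Pv=\frac12\partial_vS^T$. By \eqref{eq:HJ},
the bracket in \eqref{eq:lambda} is at most $-\eps/(2L)$ there. Thus
$\lim\lambda_k\ge\eps/(2L)$, a contradiction.

Fix such a $k$ and consider
\[
 \dot x=f(x,u),\qquad\dot P=-\Ric-\lambda_kP .
\]
By homogeneity, $\dot\varphi_k=\lambda_k(\varphi_k-1)$, so this vector field is
tangent to the hypersurface $\varphi_k=1$. The hypersurface has global coordinates
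$(x,z)$ given by $P=\varphi_k(x,e^z)e^z$, where $z$ ranges over the symmetric
matrices of trace zero. Its dimension is $n+n(n+1)/2-1$. Since $\lambda_k>0$ near
$\hat X_k\times U$, the bound $P\le LI$ is preserved and $\hat X_k$ is forward
invariant. It projects onto $X$, because it contains $(x,\varphi_k(x,I)I)$ for each
$x\in X$. Now (iii) follows from \eqref{eq:sub}.

\medskip\noindent\emph{(ii) implies (iv).}
Let $F:=\bar A+EP$ and add two symmetric matrix states,
\begin{equation}\label{eq:two}
 \dot P=-\Ric,\quad P(0)=LI;\qquad\dot Y=-F^TY-YF+I,\quad Y(0)=I .
\end{equation}
Let $V:=v^TPv-S(x,v)$ and $\pi=\frac12\partial_vS^T$. Along $\dot v=Fv$ we have
$\frac d{dt}v^TPv=v^T(PEP-H)v$, and \eqref{eq:HJ} gives
\[
 \dot V\ge(Pv-\pi)^TE(Pv-\pi)+\tfrac\eps2|v|^2\ge\tfrac\eps2|v|^2 .
\]
Initially $V\ge\frac L2|v|^2$. Hence $S\le v^TPv\le L|v|^2$ at all times, $P$
exists for all $t\ge0$, and $F$ is bounded. For small $c$, the function
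$V-c|v|^2$ is also nondecreasing, so $c|v|^2\le V\le L|v|^2$. Solutions of
$\dot v=Fv$ therefore grow at a uniform exponential rate. Equivalently, the adjoint
system with matrix $-F^T$ is uniformly exponentially stable. Thus $Y$ is bounded
above. It is bounded below by a positive multiple of $I$, because its least
eigenvalue increases whenever it is below $1/(2\sup|F|)$.

Let $\hat X$ be the closure of the set of states reached in \eqref{eq:two} from
$x(0)\in X$. It is compact and forward invariant, it projects onto $X$, and
$P,Y\ge cI$ on it.

We measure $\delta P$ and $\delta Y$ in the invariant metric at $Y$, as in Bougerol
(1993): $|D|_Y^2:=\tr(Y^{-1}DY^{-1}D)$. If $\dot D=-F^TD-DF+\Delta$ with $D$ and
$\Delta$ symmetric, the terms containing $F$ cancel and
\[
 \tfrac d{dt}|D|_Y^2=-2\tr(Y^{-2}DY^{-1}D)+2\tr(Y^{-1}\Delta Y^{-1}D)
 \le-c|D|^2+C|\Delta|^2 .
\]
The displacement $\delta P$ obeys this equation with $|\Delta|\le C(|v|+|w|)$. So
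does $\delta Y$, with $|\Delta|\le C(|v|+|w|+|\delta P|)$. By \eqref{eq:sub}, the
storage $v^TPv+s|\delta P|_Y^2+s^2|\delta Y|_Y^2$ satisfies (iv) for small $s>0$.
The order is $n+n(n+1)$.

\medskip\noindent\emph{Each of (iii) and (iv) implies (i).}
Lift $x(0)$ to $\hat X$ and take $\delta z(0)=0$. For $w=0$ the storage decays
exponentially, which gives contraction. For $v(0)=0$, integration gives
\eqref{eq:io}.
\end{proof}

\begin{remark}\label{rem:general}
The proof that (i) implies (iii) does not use $A=\partial_xf$ or $B=\partial_uf$.
Let $\dot x=f(x,u)$ be contracting, and let $\dot v=A(x,u)v+B(x,u)w$, $v\in\R^r$,
be any linear system with smooth coefficients near $X\times U$. Suppose that it is
uniformly exponentially stable and satisfies \eqref{eq:io} for a smooth quadratic
supply that is nonpositive at $w=0$. The same proof gives a storage $v^TPv$ as in
(iii), with $r(r+1)/2-1$ added states.
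\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:io}]
Along the segment of inputs $u+s\Delta u$, $0\le s\le1$, we have
$\delta u=\Delta u$ and $\Delta y=\int_0^1\delta y\,ds$. So \eqref{eq:io} gives the
incremental inequalities, by linearity for passivity and by Minkowski's inequality
for the gain. Conversely, apply them to $u$ and $u+s\,\delta u$, and let $s\to0$.
This gives \eqref{eq:io} for inputs with values in a compact subset of the interior
of $U$. These approximate all inputs uniformly, so \eqref{eq:io} holds in general.
Theorem \ref{thm:kyp} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:affine}]
Write $v=\delta x$, $w=\delta u$, and $\Pi:=W^T\partial_xh$, so that $Q=w^T\Pi v$.
Statement (ii) is equivalent to $\frac d{dt}v^TPv\le Q-c|v|^2$, which implies (i).

Assume (i). For $x\in X$, define
\[
 V(x,v):=\sup_{u,w,T}\int_0^T\Big(\tfrac\eps2|v(t)|^2-Q\Big)dt .
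\]
This function is lower semicontinuous, is at least $c|v|^2$, and satisfies the
dissipation inequality with supply $Q-\frac\eps2|v|^2$. To bound it above, extend
$w$ by zero after $T$, and split $v(t)$ into its free part $v_0$ and its forced
part $v_1$. By (i), $\int_0^\infty w^T\Pi v_1\ge\eps\|v_1\|^2$. Substituting
$w=(g^Tg)^{-1}g^T(\dot v_1-Av_1)$ and integrating by parts gives
$|\int_0^\infty w^T\Pi v_0|\le C\|v_1\|\,|v|$. Hence $V\le C|v|^2$.

Let $\Gamma:=\Pi g$ and $\eta\in\R^m$. Apply $w=\eta/s$ on $[0,s]$ and let
$s\to0$. Lower semicontinuity gives
\[
 V(x,v+g\eta)\le V(x,v)+\eta^T\Pi v+\tfrac12\eta^T\Gamma\eta .
\]
The same inequality for $(v+g\eta,-\eta)$ shows that equality holds. Taking $v=0$
gives $\frac12\eta^T\Gamma\eta=V(x,g\eta)\ge c|\eta|^2$. Taking then $v=g\eta'$
gives $\eta^T\Gamma\eta'=\eta'^T\Gamma\eta$. So $\Gamma$ is symmetric and positive
definite on $X$.

On a convex neighborhood of $X$, the matrix $\Gamma$ is invertible and the bundle
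$\ker\Pi$ has a smooth frame $Z(x)\in\R^{n\times r}$. In the coordinates
$v=g\eta+Z\zeta$, the displacement dynamics are
\[
 \dot\eta=w+A_{11}\eta+A_{12}\zeta,\qquad\dot\zeta=A_{22}\zeta+A_{21}\eta,
\]
with coefficients smooth in $(x,u)$. On $X$ we have
$V(x,v)=V(x,Z\zeta)+\frac12\eta^T\Gamma\eta$ and
\[
 Q-\tfrac d{dt}\tfrac12\eta^T\Gamma\eta
 =-\eta^T\Gamma(A_{11}\eta+A_{12}\zeta)-\tfrac12\eta^T\dot\Gamma\eta=:Q'.
\]
The form $Q'$ does not contain $w$ and vanishes at $\eta=0$. Any smooth signal
$\eta$ is produced by a suitable $w$ and initial value. Thus $V(x,Z\zeta)$ is a
storage for the $\zeta$-system with input $\eta$ and supply
$Q'-c(|\zeta|^2+|\eta|^2)$. Taking $\eta=0$ gives uniform exponential stability.
Taking $\zeta(0)=0$ gives \eqref{eq:io}, first for smooth $\eta$ and then by
density. Remark \ref{rem:general} yields $P'(x,z)>0$ with
$\frac d{dt}\zeta^TP'\zeta\le Q'-c(|\zeta|^2+|\eta|^2)$. The storage
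$v^TPv:=\zeta^TP'\zeta+\frac12\eta^T\Gamma\eta$ satisfies (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:antipodal}]
Since $G(q)\ge I/2$, the solutions of \eqref{eq:sandwich} are uniformly bounded. By
compactness it suffices to exclude a solution with $\eps_*=0$ and $q\ne0$. Such a
$P$ is positive definite, because the $\xi_j$ span $\R^r$. It satisfies
$P^{-1}\ge G(\pm q)$ and $\xi_j^TP^{-1}\xi_j\le1$ for all $j$. By \eqref{eq:G},
\[
 \xi_j^TG(q)\xi_j=1-\theta q_j^+/d .
\]
After a change of sign, $q$ has at most $d/2$ positive entries. Then
$\xi_j^TG(q)\xi_j=1$ for at least $\lceil d/2\rceil\ge r$ indices $j$. The positive
semidefinite matrix $P^{-1}-G(q)$ annihilates these $\xi_j$, so $P^{-1}=G(q)$. But
$q\ne0$ has sum zero, so some $q_j$ is positive. For this $j$,
$\xi_j^TP^{-1}\xi_j<1=\xi_j^TG(-q)\xi_j$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:obstruction}]
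We use the Borsuk--Ulam theorem for manifolds, Conner and Floyd (1964, Section 33):
a null-homotopic continuous map from the $k$-sphere to a smooth manifold of
dimension at most $k$ takes the same value at some antipodal pair.

Suppose that a realization of order at most $n+d-2$ has a quadratic storage $M$.
Its state at time $\tau$ under $u_{p,q}$ is a continuous function on a ball of
dimension $n+d-1$. So two antipodal points $\pm(p,q)$ of the boundary sphere lead
to the same state $z_*$. By (a), they lead $\Sigma$ to the same state $x_*$, and
$|q|\ge\frac12$.

Say that a tangent vector $\delta z$ at $z_*$ \emph{represents} $v\in\R^r$ if, for
every future input and $\delta u=0$, the displacements $(z_*,\delta z)$ and
$(x_*,Jv)$ give the same $\delta y$. These pairs $(\delta z,v)$ form a linear
space. The input-output maps from $z_*$ and $x_*$ coincide, and so do their
derivatives at inputs interior to $U$. By superposition, representing pairs give
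the same $\delta y$ for every $\delta u$ along such inputs.

Apply the variation in (b) to the realization, from $\delta z(0)=0$. Differentiating
the equality of outputs shows that $\delta z(\tau)$ represents $v$. So every $v$ is
represented, and
\[
 v^TPv:=\inf\{\delta z^TM(z_*)\delta z:\ \delta z\text{ represents }v\}
\]
defines a quadratic form on $\R^r$. By \eqref{eq:storage} and (b), applied to both
pasts, $P\le(1+\eps_*)G(\pm q)^{-1}$. By \eqref{eq:storage}, (c), and $M\ge0$, each
$\delta z$ that represents $v$ satisfies
$\delta z^TM(z_*)\delta z\ge(\xi_j^Tv)^2-\eps_*|v|^2$. Thus $P$ solves
\eqref{eq:sandwich}, contrary to Lemma \ref{lem:antipodal}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
The parameters are chosen in this order: a horizon $\tau$ and a window $s$, then
$\Lambda$, $\mu$, $\kappa$, and finally a time grid. We write $w=\delta u$ and
$v=\kappa\,\delta x$.

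\medskip\noindent\emph{The selector.}
Let $\tau\ge1$. Consider the step function on $[0,\tau]$ that takes the values
$i=0,\dots,d$ on consecutive intervals of mass $(1-e^{-\tau})\alpha_i(q)$ for the
measure $e^{t-\tau}dt$. Replace it by $0$ outside $[0,\tau-s]$, and let
$\bar\sigma_q(t)$ be its average over $[t-s,t]$. Then
$\bar\sigma_q(0)=\bar\sigma_q(\tau)=0$, $0\le\bar\sigma_q\le d$, and
$|\dot{\bar\sigma}_q|\le d/s$. Moreover, $\bar\sigma_q$ equals the original step
function outside a set of length at most $(d+2)s$. Hence, uniformly in $q$,
\begin{equation}\label{eq:ideal}
 \int_0^\tau e^{t-\tau}\,\bB(\bar\sigma_q)\bB(\bar\sigma_q)^Tdt=G(q)+O(e^{-\tau}+s).
\end{equation}
Fix $\tau$ and $s$ so that the error has norm at most $\gamma/16$. Set
$\Lambda:=d/s+d+1$, and let $X$ be the ball of radius
$1+2\max_{a\in\mathcal A}|a|$. The $b_k$ are bounded independently of $\mu$, so the
vector field points strictly into $X$ for small $\kappa$.

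\medskip\noindent\emph{Dissipation.}
For small $\kappa$, each term of the sum in \eqref{eq:example} is supported in the
interval of its $u_{k\pm}$. Let
$b:=\sum_{k,\pm}\psi'((u-u_{k\pm})/\kappa^2)\,b_k(x)$. Then
\[
 \dot v=-\tfrac12v+bw+O_\mu(\kappa)(|v|+|w|),\qquad
 \delta y=(1+2\gamma+O(\kappa))w+2\xi(u)^Tv ,
\]
where only the constants in $O_\mu$ may depend on $\mu$. Write
$t_{jk}:=(\xi_j^T\bB(\sigma(x))e_k)^2$, so that $\sum_kt_{jk}\le1$. We have
$|\Theta|\le2$, and $|\ell_k(x)|\le2\mu$ wherever $\chi(\ell_k(x)/\mu)\ne0$.
Therefore
\[
 \omega_j=1+\gamma+O(\mu),\qquad
 \dot\omega_j=r\sum_k\chi\Big(\frac{\ell_k(x)}{\mu}\Big)^2t_{jk}\,\ell_k(a(u))+O(\mu+\kappa).
\]
In particular $c|v|^2\le S\le C|v|^2$ for small $\mu$.

The main term of $\dot\omega_j$ is always at least $-1$, because
$\ell_k(a)\ge-1/r$. If $b\ne0$, then $a(u)=a_{k\pm}$ for the corresponding $k$, and
$\ell_k(a_{k\pm})=1-1/r$. The main term is then at least
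$(\xi_j^Tb_k)^2-1\ge(\xi_j^Tb)^2-1$. If $\xi(u)\ne0$, then $a(u)=0$ and $b=0$, and
the main term vanishes. Up to $O(\mu+\kappa)$, we obtain
\[
 \omega_j+\dot\omega_j\ge(\xi_j^Tb)^2+\gamma\ \text{ always},\qquad
 \omega_j+\dot\omega_j=1+\gamma\ \text{ if }\xi(u)\ne0 .
\]
At almost every time, $\dot S$ is the derivative of a term that attains the maximum
in \eqref{eq:exS}. For that term,
\[
 \dot S=-\Big(\frac{\xi_j^Tv}{\omega_j}\Big)^2(\omega_j+\dot\omega_j)
 +2\,\frac{\xi_j^Tv}{\omega_j}\,(\xi_j^Tb)\,w+O_\mu(\kappa)(|v|^2+w^2).
\]
Also $(\xi(u)^Tv)^2\le S\max_j\omega_j$. Up to errors
$(O(\mu)+O_\mu(\kappa))(|v|^2+w^2)$, it follows that
\[
 \delta y\,w-\dot S\ge
 \begin{cases}
 2\gamma w^2+\dfrac{\gamma}{1+\gamma}\,S & \text{if }\xi(u)=0,\\[2mm]
 (1+2\gamma)w^2-2|w|\sqrt{(1+\gamma)S}+S & \text{if }\xi(u)\ne0 .
 \end{cases}
\]
Both expressions are positive definite in $(|w|,\sqrt S)$. This proves
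\eqref{eq:exdiss} for all small $\mu$, with $\kappa$ small depending on $\mu$.

\medskip\noindent\emph{Writing.}
At $u=u_{k\pm}$ the equations are exactly
\[
 \dot x=-\tfrac12x+a_{k\pm},\qquad\dot v=-\tfrac12v+b_k(x)w,\qquad
 \delta y=(1+2\gamma)w .
\]
Consider the path $\bar x(t):=\bar\sigma_q(t)\one+\mu tp/(2\tau)$, and let
$\bar a:=\dot{\bar x}+\bar x/2$. For $\mu\le1/r$ we have
$|\ell_k(\bar x)|\le\mu/2$, $|\ell_k(\bar a)|\le\mu$, and
$|\sigma(\bar a)|\le\Lambda$. So $\bar a=\sum\beta_{k\pm}a_{k\pm}$ with the convex
weights
\[
 \beta_{k\pm}:=\frac12\Big(\frac1r+\ell_k(\bar a)\Big)\Big(1\pm\frac{\sigma(\bar a)}{\Lambda}\Big).
\]
Divide $[0,\tau]$ into equal cells. On each cell, let $u_{p,q}$ take the values
$u_{k\pm}$ in a fixed order, for times equal to the integrals of $\beta_{k\pm}$
over the cell. These times are continuous in $(p,q)$, so $u_{p,q}$ is continuous in
$L_1$.

As the cells shrink, $x(t)$ converges to $\bar x(t)$, uniformly in $(t,p,q)$. In
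particular $\chi(\ell_k(x)/\mu)=1$ throughout. The reachability Gramian
$\mathcal G:=\int_0^\tau e^{t-\tau}bb^Tdt$ converges uniformly to
\[
 \int_0^\tau e^{t-\tau}\sum_k\big(1+r\ell_k(\bar a)\big)\,
 \bB(\bar\sigma_q)e_ke_k^T\bB(\bar\sigma_q)^Tdt ,
\]
which differs from \eqref{eq:ideal} by $O(\mu)$. For small $\mu$ and a fine grid we
therefore have
\begin{equation}\label{eq:written}
 |x_{p,q}-\mu p/2|<\mu/8,\qquad|\mathcal G-G(q)|\le\gamma/8 .
\end{equation}
The minimum energy variation reaches $v$ with supply
$(1+2\gamma)v^T\mathcal G^{-1}v$. Since $G(q)\ge I/2$, we have
$\mathcal G\ge(1-\gamma/4)G(q)$. The supply is thus at most
$(1+4\gamma)v^TG(q)^{-1}v$. This is (b), because $4\gamma=\eps_*/2$.

\medskip\noindent\emph{Reading.}
At $u=\bar u_j$ we have exactly
\[
 y=(1+2\gamma)\bar u_j+2\kappa\xi_j^Tx,\qquad\dot v=-\tfrac12v,\qquad
 \delta y=(1+2\gamma)w+2\xi_j^Tv .
\]
These outputs determine $x$, so (a) follows from \eqref{eq:written}. The variation
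$w=-\xi_j^Tv/(1+2\gamma)$ on $[0,T]$ has supply
$-(1-e^{-T})(\xi_j^Tv(0))^2/(1+2\gamma)$. Taking $e^{-T}\le2\gamma$ gives (c) with
$\eps_*/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\Sigma_0$ be the one-port \eqref{eq:example} together with $m-1$ static ports
$y_i=u_i$. It satisfies \eqref{eq:exdiss} for all inputs in $\R^m$. It satisfies
(a)--(c) with $\eps_*/2$, the added inputs and their variations being zero.

The variations used for (b) and (c) act over fixed horizons, are linear in $v$, and
are bounded by $C|v|$ uniformly in $(p,q)$. Their endpoint matrices and supply
forms change little under $C^1$-small changes of the system, $L_1$-small bounded
changes of the inputs, and $L_2$-small changes of the variations. In (b), the exact
endpoint is restored by composing with a matrix close to the identity. Thus (b) and
(c) persist, with $\eps_*$, under all sufficiently small changes of these kinds.
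So does the first inequality in \eqref{eq:written}.

\medskip\noindent\emph{(A).}
Take $r=n$, and let $\Sigma$ be close to $\Sigma_0$ in $C^1(X\times U)$. The ball
$X$ remains invariant. Inequality \eqref{eq:exdiss} persists with a smaller
constant, because each term in \eqref{eq:exS} is quadratic in $v$ with $C^1$
coefficients. Hence $\Sigma$ satisfies Theorem \ref{thm:kyp}(i). The map that sends
$x$ to its first outputs at the inputs $\bar u_je_1$ is $C^1$-close to an injective
affine map. It is therefore injective on the convex set $X$, and (a) holds. Lemma
\ref{lem:obstruction} gives the bound $n+d-1=n(n+3)/2-1$.

\medskip\noindent\emph{(B).}
Take $r=n-m$, and let $f,h$ be the maps of $\Sigma_0$. Connect a unit capacitor
across each port:
\[
 \dot x=f(x,y),\qquad\dot y=u-h(x,y),
\]
with state $(x,y)$ and output $y$. This system has the form \eqref{eq:affine}, and
\begin{equation}\label{eq:cap}
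 \delta y^T\delta u=\tfrac d{dt}\tfrac12|\delta y|^2+\delta y^T\delta h .
\end{equation}
We have $y^Th(x,y)\ge|y|^2-C|y|$ on $X\times\R^m$. For any ball $U$, the product of
$X$ with a large ball is therefore convex and invariant. By \eqref{eq:exdiss} and
\eqref{eq:cap}, the storage $S+\frac12|\delta y|^2$ proves Theorem
\ref{thm:affine}(i).

Any continuous, piecewise smooth path $y(\cdot)$ that starts at the current output
is produced by $u=\dot y+h(x,y)$, and likewise for $\delta y$. If $\delta y$
vanishes at both ends, \eqref{eq:cap} shows that the supply is that of $\Sigma_0$
driven by $(y,\delta y)$. Such variations are dense in $L_2$.

Let $(p,p',q)$ range over the unit ball of $\R^r\times\R^m\times\mathbb{H}$, and
let $s'>0$. Extend the input $u_{p,q}$ of $\Sigma_0$ by $0$ before time $0$ and by
$p'$ after time $\tau$. Let $y(t)$ be its average over $[t-s',t]$, for
$0\le t\le\tau+s'$. Then $y(0)=0$ and $y(\tau+s')=p'$, and the corresponding input
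is continuous in $L_1$ with respect to the parameters. The number of jumps of
$u_{p,q}$ is bounded, so $y\to u_{p,q}$ in $L_1$, uniformly, as $s'\to0$. To read,
move $y$ linearly from $p'$ to $\bar u_je_1$ in time $s'$, and then hold it. For
small $s'$, the persistence noted above gives (b) and (c) with $Jv=(v/\kappa,0)$.
Once $s'$ is fixed, take $U$ so large that all these inputs lie in a compact subset
of its interior.

It remains to check (a). Suppose that the final states for $\pm(p,p',q)$ give the
same outputs. Then $p'=0$. Apply to both the $j$th reading input of the first. The
two paths $y$ agree, and hence so do the two signals $h(x,y)$. The difference $e$
of their $x$-components therefore satisfies $\xi_j^Te(s')=0$. But
$|e(s')-e(0)|\le Cs'|e(0)|$, with $C$ independent of $s'$. The $\xi_j$ span $\R^r$,
so $e(0)=0$ if $s'$ was chosen small. Then $|p|\le\frac12$ by \eqref{eq:written}.
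Lemma \ref{lem:obstruction} gives the bound $n+r(r+1)/2-1$.
\end{proof}

\end{document}
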